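# Information Theoretic Structure Learning at Dimension-Free Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The divergence between a density and its tree approximation measures the dependence that the tree leaves out. For $s$-smooth densities in dimension $d$, ensemble estimators of this divergence have parametric mean squared error when $s>d/2$. Without further structure, no estimator achieves this when $s<d/4$. We show that in a factor graph model the dimension is replaced by the size $k$ of the largest factor, even if the graph is unknown and has cycles. For every $s>0$, the minimax mean squared error from $N$ samples is of exact order $N^{-1}+N^{-8s/(4s+k)}$. Pairwise models therefore need only $s\ge 1/2$ in any fixed dimension. We also determine the exact rate under mixed smoothness and the exact local rate near the tree model. The estimator satisfies a central limit theorem that is centered at the true divergence and is uniform over the null hypothesis and the alternatives. This yields confidence intervals and structure tests at the optimal detection rate.

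## 1. Introduction

The Chow–Liu algorithm [1] approximates a joint density $p$ by a density $p'$ that factors over a tree. Whether the tree is adequate can be judged from an information divergence $G(p)$ between $p$ and $p'$. Although $p'$ is built from bivariate marginals, $G(p)$ involves the whole $d$-dimensional density. Checking a tree is therefore much harder than fitting one.

Moon, Noshad, Yasaei Sekeh and Hero [2] estimate $G(p)$ by a weighted ensemble of kernel plug-in estimators. For an $s$-Hölder density bounded away from zero, their mean squared error (MSE) is $O(1/N)$ if $s\ge d$. For a class of divergences that includes those of Shannon and Rényi, $s>d/2$ suffices. They also give a central limit theorem (CLT) centered at the mean of the estimator. The bias is not shown to be negligible relative to the standard deviation, so this CLT does not by itself calibrate a test of $p=p'$.

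For integral functionals of a Hölder density, the optimal smoothness threshold is $d/4$ and the optimal MSE is $N^{-1}+N^{-8s/(4s+d)}$. This theory was developed in [3–8], and the threshold $d/4$ was obtained for two-sample Rényi divergences in [9]. First-order corrections [10], nearest neighbor methods [11] and local polynomial ratio estimators [12] give simpler procedures or allow other classes of densities. Their smoothness requirements also grow linearly with $d$.

In density estimation, a factorization into terms of at most $k$ variables replaces $d$ by $k$ in the rate [13–15]. A first-order correction of such an estimate would call for $s>k/2$. The classical $1/4$ theory applies clique by clique to Shannon entropy on a known decomposable graph. That reduction is unavailable for general graphs and for other divergences.

Normal limits for quadratic statistics with growing kernels are established in [16, 17]. Tests of conditional independence with a normal null limit appear in [18], and minimax tests for three variables appear in [19]. Those results do not use a factorization of the alternative.

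This paper gives one estimator with three properties.

1. **A sharp threshold that does not grow with $d$.** For factors of size at most $k$, parametric MSE is possible if and only if $s\ge k/4$. Under the weaker assumption of mixed smoothness $\alpha$, it is possible if and only if $\alpha>1/4$. Strictly above these thresholds the estimator is efficient.
2. **Exact rates.** Upper and lower bounds match up to constants at every positive smoothness. We also determine the minimax risk on every neighborhood $\{G(p)\le t\}$ of the tree model.
3. **Uniform inference.** The studentized error is asymptotically normal uniformly over the model, including at and near $p=p'$.

The unstructured Hölder model is the case $k=d$. As in [2], the support is unknown. We take it to be a box, which is the case for which the boundary condition of [2] is stated to hold, and we do not treat other supports. Constants depend on $d$, and our estimator requires numerical integration.

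Several ingredients are borrowed. Expansion around a pilot estimate to third order, with a truncated multiresolution cubic term, comes from [4–8]. Our quadratic correction is a form of twicing; see [17]. The approximation tools are those of hyperbolic crosses [20], and the lower bound uses Ingster's mixture method [21]. Two steps are specific to this problem. The quadratic correction is projected onto the pilot density times a space of *log-densities*, which exploits the factorization with no logarithmic loss. The cubic correction is controlled by a variance bound that tolerates marginal densities and cells of any shape.

## 2. Factor Graph Learning

Fix $d\ge2$, and let $\mathbf X_1,\dots,\mathbf X_N$ be i.i.d. with density $p$. For $A\subset[d]=\{1,\dots,d\}$, let $p_A$ be the marginal density of the coordinates in $A$, with $p_\emptyset=1$. Fix a directed acyclic graph with parent sets $\pi(i)$, and call each set $\pi(i)\cup\{i\}$ a *family*. We assume that no family equals $[d]$, and we define

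$$
p'(x)=\prod_{i=1}^d\frac{p_{\pi(i)\cup\{i\}}(x)}{p_{\pi(i)}(x)},\qquad
G(p)=\int g\!\left(\frac{p'(x)}{p(x)}\right)p(x)\,dx. \tag{1}
$$

A tree on $d\ge3$ vertices gives the functional of [2]. The empty graph on two vertices gives pairwise mutual information.

We assume $g\in C^4(0,\infty)$. Subtracting $g(1)+g'(1)(u-1)$ from $g(u)$ changes $G$ only by the constant $g(1)$, so we take $g(1)=g'(1)=0$. The lower bounds and the CLT also assume $g''>0$; the concave case follows by a change of sign. Then $G(p)\ge0$, with equality exactly when $p=p'$. The Shannon case is $g(u)=u-1-\ln u$. The Rényi integrals correspond to $g(u)=1+a(u-1)-u^a$ with $0<a<1$.

The support of $p$ is an unknown compact box with sides parallel to the axes. Rescaling a coordinate leaves $G$ unchanged, so we describe the models after mapping this box to $[0,1]^d$. Let $\Sigma(s,H)$ be a Hölder ball and $\Sigma_{\rm mix}(\alpha,H)$ a ball of mixed Hölder smoothness, both defined in Appendix A. For $\alpha,H>0$, set

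$$
\mathcal P_{\rm fac}(\alpha,H)=\Big\{p\propto\exp\sum_{\emptyset\ne A\subset[d]}f_A(x_A):\ f_A\in\Sigma(\alpha|A|,H)\Big\},
$$

$$
\mathcal P_{\rm mix}(\alpha,H)=\big\{p\propto e^f:\ f\in\Sigma_{\rm mix}(\alpha,H)\big\}.
$$

The following inclusions hold after a change of $H$.

- An $s$-Hölder density bounded away from zero belongs to $\mathcal P_{\rm fac}$ with $\alpha=s/d$.
- A factor graph model whose log-potentials are $s$-Hölder and involve at most $k$ variables each belongs to $\mathcal P_{\rm fac}$ with $\alpha=s/k$, whatever its graph.
- $\mathcal P_{\rm fac}$ is contained in $\mathcal P_{\rm mix}$ with the same $\alpha$.

We treat the two models together and write $\mathcal P$ for either. Put $\kappa=0$ in the factor case and $\kappa=d-1$ in the mixed case. The rate that governs both estimation and testing is

$$
r_N=N^{-\frac{4\alpha}{4\alpha+1}}(\ln N)^{\kappa\frac{2\alpha+1}{4\alpha+1}}. \tag{2}
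$$

Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They and all $o(1)$ terms are uniform over $p\in\mathcal P$.

## 3. Divergence Estimation

The estimator corrects a plug-in value $G(q)$ by estimates of the first three terms in the Taylor expansion of $G$ around a pilot density $q$.

**Sample splitting.** Map the bounding box of the sample to $[0,1]^d$. Discard the points that attain a coordinate minimum or maximum, and keep the first $N-2d$ of the others. Form four blocks of size $n_0=\lfloor N/\ln N\rfloor$, with empirical measures $\mathbb P_0,\dots,\mathbb P_3$. Relabel the remaining $n=N-2d-4n_0$ points as $\mathbf X_1,\dots,\mathbf X_n$.

**Projections.** Fix an integer $\rho\ge\alpha d$. Let $E_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree less than $\rho$ on each dyadic interval of length $2^{-j}$. Put $Q_0=E_0$ and $Q_j=E_j-E_{j-1}$. For $\mathbf j\in\mathbb N_0^d$, put $Q_{\mathbf j}=\bigotimes_iQ_{j_i}$ and $|\mathbf j|=\sum_i j_i$. Finite-rank operators are identified with their kernels, so they also act on measures. Define

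$$
w(\mathbf j)=\begin{cases}\#\{i:j_i>0\}\cdot\max_i j_i&\text{in the factor case},\\ |\mathbf j|&\text{in the mixed case},\end{cases}
\qquad \Pi_J=\sum_{w(\mathbf j)\le J}Q_{\mathbf j},\qquad m_J=2^JJ^\kappa .
$$

With $\mu=2/(4\alpha+1)\in(0,2)$, set

$$
j_0=\Big\lfloor\frac{\log_2N}{2\alpha+1}\Big\rfloor,\qquad
J_*=\Big\lceil\frac\mu2\log_2\!\big(N^2(\ln N)^\kappa\big)\Big\rceil,
$$

$$
\bar J=(1+\mu/2)\log_2N,\qquad L=(2\mu+1/4)\log_2N .
$$

The tuning parameter is an integer $J\in[j_0,\bar J]$. The value $J_*$ balances bias and variance:

$$
2^{-2\alpha J_*}J_*^\kappa\asymp \sqrt{m_{J_*}}/N\asymp r_N. \tag{3}
$$

Finally, let $S_{j_0}=\sum_{|\mathbf j|\le j_0}Q_{\mathbf j}$, and let $S_j=\sum_{|\mathbf j|=j}Q_{\mathbf j}$ for $j>j_0$.

**Pilot.** Let $\tilde p=S_{j_0}\mathbb P_0$. If $\inf\tilde p>0$, let $q$ be the density proportional to $\exp(\Pi_{j_0}\ln\tilde p)$. Otherwise let $q=1$.

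**Taylor terms.** Let $M_A$ integrate out the coordinates outside $A$. As an operator on functions on the cube, it is self-adjoint and is a contraction on $L^1$, $L^2$ and $L^\infty$. We have $G(p)=\int F((M_Ap)_{A\subset[d]})$, where

$$
F(z)=z_{[d]}\;g\Big(\frac1{z_{[d]}}\prod_i\frac{z_{\pi(i)\cup\{i\}}}{z_{\pi(i)}}\Big).
$$

Write $F_{A_1\dots A_r}(x)$ for the partial derivative of $F$ in $z_{A_1},\dots,z_{A_r}$, evaluated at $(q_A(x))_A$. Define

$$
T_r[u_1,\dots,u_r]=\frac1{r!}\sum_{A_1,\dots,A_r}\int F_{A_1\dots A_r}\prod_{i=1}^rM_{A_i}u_i .
$$

Let $\psi_q$ be $\sum_AM_AF_A$ minus its mean under $q$, and let $\sigma^2(q)=\int\psi_q^2q$. The same formulas with $p$ in place of $q$ give the influence function $\psi_p$ and the nonparametric efficiency bound $\sigma^2(p)$. The linear correction is

$$
\hat T_1=\frac1n\sum_{i=1}^n\psi_q(\mathbf X_i).
$$

The second-order term is $T_2[u,v]=\langle u,\Lambda v\rangle$, where $\Lambda v=\frac12\sum_{A,B}M_A(F_{AB}M_Bv)$. Define

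$$
Pu=q\,\Pi_J(u/q),\qquad K=\Lambda-(I-P)^*\Lambda(I-P)=P^*\Lambda+\Lambda P-P^*\Lambda P. \tag{4}
$$

The operator $K$ is self-adjoint and has finite rank. For a density $u$, let $K^u(x,y)=K(x,y)-Ku(x)-Ku(y)+\langle u,Ku\rangle$. The quadratic correction is

$$
\hat T_2=\frac1{n(n-1)}\sum_{i\ne l}K^q(\mathbf X_i,\mathbf X_l).
$$

For $i=1,2,3$, put $U^i_{j_0}=S_{j_0}\mathbb P_i-q$, and put $U^i_j=S_j\mathbb P_i$ for $j>j_0$. The cubic correction is an ensemble over triples of resolutions:

$$
\hat T_3=\sum_{\substack{j_1,j_2,j_3\ge j_0\\ j_1+j_2+j_3\le L}}T_3[U^1_{j_1},U^2_{j_2},U^3_{j_3}].
$$

The estimator $\hat G_J$ is the truncation to $[-N,N]$ of

$$
\tilde G_J=G(q)+\hat T_1+\hat T_2+\hat T_3. \tag{5}
$$

It uses no knowledge of $H$, the support, or the factor graph of $p$.

**Theorem 1 (Bias).** *For $j_0\le J\le\bar J$,*

$$
\big|\mathbb E\hat G_J-G(p)\big|\le C\big(2^{-2\alpha J}J^\kappa+N^{-c}r_N\big).
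$$

**Theorem 2 (Variance).** *For $J_*\le J\le\bar J$, both the variance and the MSE of $\hat G_J$ are at most*

$$
(1+o(1))\frac{\sigma^2(p)}N+C\frac{m_J}{N^2}.
$$

*If $g''>0$, then $\sigma^2(p)\le CG(p)$.*

These results are proved in Appendices B and C. The last inequality shows that estimation becomes more accurate as $p$ approaches the tree model. Our main theorem states that the resulting rates are optimal.

**Theorem 3 (Minimax rates).** *For every $\alpha>0$ and $p\in\mathcal P$,*

$$
\mathbb E\big(\hat G_{J_*}-G(p)\big)^2\le(1+o(1))\frac{\sigma^2(p)}N+Cr_N^2 .
$$

*If $g''>0$, then*

$$
\inf_{\hat G}\sup_{p\in\mathcal P}\mathbb E\big(\hat G-G(p)\big)^2\asymp\frac1N+r_N^2, \tag{6}
$$

*and, uniformly in $0<t\le1$,*

$$
\inf_{\hat G}\ \sup_{p\in\mathcal P:\,G(p)\le t}\mathbb E\big(\hat G-G(p)\big)^2\asymp\min\Big\{t^2,\ \frac tN+r_N^2\Big\}. \tag{7}
$$

*In the factor case, fix any set $A$ that is contained in no family. The lower bounds then already hold over the densities $p\propto e^{f_A(x_A)}$ on $[0,1]^d$ with $f_A\in\Sigma(\alpha|A|,H)$.*

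The upper bounds follow from Theorem 2 and (3), with the estimator $0$ supplying the term $t^2$. The lower bounds are proved in Appendix D.

For a tree on $d\ge3$ vertices and $2\le k\le d$, some set of size $k$ lies in no family. Taking $\alpha=s/k$ shows that the minimax MSE over models with $s$-Hölder factors of size at most $k$ is of order

$$
N^{-1}+N^{-8s/(4s+k)} .
$$

Above the threshold, neither $s$ nor $k$ needs to be known. Construct the factor version of (5) with $\alpha=1/4$, $\rho=d$ and $2^J\asymp N/\ln N$. This single estimator has MSE at most $\sigma^2(p)/N+o(1/N)$ on every $\mathcal P_{\rm fac}(\alpha',H)$ with $\alpha'>1/4$, as shown at the end of Appendix C.

Our last theorem is a CLT, proved in Appendix E. Its variance estimate includes the quadratic term, which dominates near $p=p'$:

$$
\hat\tau^2=\frac{\sigma^2(q)}n+\frac2{n(n-1)}\iint K(x,y)^2q(x)q(y)\,dx\,dy .
$$

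**Theorem 4 (Uniform CLT).** *Let $g''>0$ and $J_*\le J\le\bar J$, and let $\Phi$ be the standard normal distribution function. Then*

$$
\sup_{p\in\mathcal P}\ \sup_{z\in\mathbb R}\left|\Pr\Big(\frac{\hat G_J-G(p)}{\hat\tau}\le z\Big)-\Phi(z)\right|\le C\big(N^{-c}+2^{-(J-J_*)/2}\big).
$$

*With probability tending to one uniformly over $\mathcal P$,*

$$
0<\hat\tau\le C\big(\sqrt{G(p)/N}+2^{(J-J_*)/2}r_N\big). \tag{8}
$$

## 4. Structure Tests

Assume $g''>0$. Choose $J\le\bar J$ so that $\lambda_N=2^{(J-J_*)/2}\to\infty$, as slowly as desired. Fix $\gamma\in(0,1/2)$ and let $z_\gamma=\Phi^{-1}(1-\gamma)$.

**Corollary 5.**

*(a) The interval $\hat G_J\pm z_{\gamma/2}\hat\tau$ covers $G(p)$ with probability tending to $1-\gamma$, uniformly over $\mathcal P$.*

*(b) The test that rejects $p=p'$ when $\hat G_J>z_\gamma\hat\tau$ has rejection probability tending to $\gamma$, uniformly over the null. If $t_N/(\lambda_Nr_N)\to\infty$, its power tends to one uniformly over $\{p\in\mathcal P:G(p)\ge t_N\}$.*

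*(c) If $t_N/r_N\to0$, the two worst-case error probabilities of any test of these hypotheses sum to at least $1-o(1)$.*

*Proof.* Part (a) and the level in (b) follow from Theorem 4. Under the alternatives in (b), $NG(p)\to\infty$, so (8) gives $G(p)/\hat\tau\to\infty$ in probability. Theorem 4 then gives the power. Part (c) is proved in Appendix D. ∎

A Chow–Liu tree is selected from the data, so one may prefer to test whether $p$ factors over *some* tree. For $d\ge3$, apply (b) to each of the finitely many trees and reject if all are rejected. This test has asymptotic level at most $\gamma$. Its power tends to one when the divergence from every tree is at least $t_N$, with $t_N$ as in (b). Part (c) also holds for this problem, because the alternatives of Appendix D with $A=[d]$ have the same divergence from every tree.

For example, consider Lipschitz pairwise log-potentials on an arbitrary graph with $d=10$. The results of [2] require $s>5$ and do not apply. The best MSE guarantee that uses only Lipschitz smoothness is of order $N^{-4/7}$. Theorem 3 gives MSE at most $\sigma^2(p)/N+o(1/N)$, and Corollary 5 detects divergences of any order larger than $N^{-2/3}$.

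## 5. Conclusion

The smoothness needed to assess a tree approximation depends on the size of the interactions in the true density, and not on the number of variables. We found the exact global and local minimax rates for factor graph models and for mixed smoothness. A uniform CLT turns the estimator into confidence intervals and tests that remain valid when the tree is correct. Growing dimension and non-rectangular supports are not addressed here.

## References

[1] C. Chow and C. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inform. Theory* 14, 1968.

[2] K. R. Moon, M. Noshad, S. Yasaei Sekeh and A. O. Hero III, "Information theoretic structure learning with confidence," arXiv:1609.03912.

[3] P. Bickel and Y. Ritov, "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A* 50, 1988.

[4] L. Birgé and P. Massart, "Estimation of integral functionals of a density," *Ann. Statist.* 23, 1995.

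[5] B. Laurent, "Efficient estimation of integral functionals of a density," *Ann. Statist.* 24, 1996.

[6] G. Kerkyacharian and D. Picard, "Estimating nonquadratic functionals of a density using Haar wavelets," *Ann. Statist.* 24, 1996.

[7] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

[8] R. Mukherjee, E. Tchetgen Tchetgen and J. Robins, "Lepski's method and adaptive estimation of nonlinear integral functionals of density," arXiv:1508.00249.

[9] A. Krishnamurthy, K. Kandasamy, B. Póczos and L. Wasserman, "Nonparametric estimation of Rényi divergence and friends," arXiv:1402.2966.

[10] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman and J. Robins, "Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations," arXiv:1411.4342.

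[11] T. Berrett and R. Samworth, "Efficient functional estimation and the super-oracle phenomenon," arXiv:1904.09347.

[12] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412.

[13] C. Stone, "The use of polynomial splines and their tensor products in multivariate function estimation," *Ann. Statist.* 22, 1994.

[14] R. Vandermeulen, W. M. Tai and B. Aragam, "Dimension-independent rates for structured neural density estimation," arXiv:2411.15095.

[15] H. K. Kwon, D. Kim, I. Ohn and M. Chae, "Nonparametric estimation of a factorizable density using diffusion models," arXiv:2501.01783.

[16] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.* 14, 1984.

[17] J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart, "Asymptotic normality of quadratic estimators," arXiv:1512.02280.

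[18] L. Su and H. White, "A nonparametric Hellinger metric test for conditional independence," *Econometric Theory* 24, 2008.

[19] M. Neykov, S. Balakrishnan and L. Wasserman, "Minimax optimal conditional independence testing," arXiv:2001.03039.

[20] D. Dũng, V. Temlyakov and T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.

[21] Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[22] B. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.* 24, 1993.

[23] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, 1993.

[24] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[25] C. Heyde and B. Brown, "On the departure from normality of a certain class of martingales," *Ann. Math. Statist.* 41, 1970.

## Appendix A. Assumptions

**Definition (Smoothness classes).** Let $\ell=\lceil s\rceil-1$. A function on a unit cube belongs to $\Sigma(s,H)$ if its derivatives of orders $0,\dots,\ell$ are bounded by $H$ and those of order $\ell$ are $(s-\ell)$-Hölder with constant $H$.

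Let $D_{i,t}$ be the forward difference with step $t$ in coordinate $i$. A continuous function $f$ on $[0,1]^d$ belongs to $\Sigma_{\rm mix}(\alpha,H)$ if

$$
\Big|\Big(\prod_{i\in B}D_{i,t_i}^\rho\Big)f(x)\Big|\le H\prod_{i\in B}t_i^\alpha
$$

for all $B\subset[d]$, including $B=\emptyset$, and all $x$ and $t_i>0$ for which the left side is defined.

If $f_A\in\Sigma(\alpha|A|,H)$, then $\rho\ge\alpha|A|$ gives

$$
|D^\rho_{i,t}f_A|\le Ct^{\alpha|A|}. \tag{9}
$$

For nonempty $B\subset A$, the mixed difference of $f_A$ over $B$ is therefore at most $C\min_{i\in B}t_i^{\alpha|A|}\le C\prod_{i\in B}t_i^\alpha$. It vanishes if $B\not\subset A$. This proves the inclusion of $\mathcal P_{\rm fac}$ in $\mathcal P_{\rm mix}$. In both models, $p$ and all its marginals lie between two fixed positive constants.

The first lemma removes the unknown support.

**Lemma 6.** *Denote the true density by $p^\circ\in\mathcal P$. Given the extreme sample points and their indices, the retained and rescaled points are i.i.d. with a density $p\in\mathcal P$ on $[0,1]^d$. Moreover,*

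$$
|G(p)-G(p^\circ)|+|\sigma^2(p)-\sigma^2(p^\circ)|\le C\vartheta,\qquad\text{where }\ \mathbb E\vartheta^2\le CN^{-2}.
$$

*Proof.* Up to a null event, an index set is the set of extreme indices exactly when each of its points is extreme within the set and all other points lie in its bounding box. The other points are therefore conditionally i.i.d. from $p^\circ$ conditioned on that box. Restricting a function to a sub-box and rescaling to the unit cube does not increase any bound in the definition above. Hence $p\in\mathcal P$.

Take the true support to be the unit cube. Let $\vartheta$ be the sum of the $2d$ gaps between its faces and those of the bounding box. Each gap exceeds $t$ with probability at most $e^{-cNt}$, so $\mathbb E\vartheta^2\le CN^{-2}$.

If $\vartheta\le1/2$, conditioning and rescaling multiply every marginal density, at corresponding points, by $1+O(\vartheta)$. The quantities $G$, $\psi$ and $\sigma^2$ are formed by integrating bounded Lipschitz functions of these marginals. Each domain of integration loses measure $O(\vartheta)$, and each Jacobian is $1+O(\vartheta)$. So these quantities change by $O(\vartheta)$. If $\vartheta>1/2$, the claim follows from their boundedness. ∎

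The $Q_{\mathbf j}$ are mutually orthogonal projections that sum to the identity on $L^2$. The range of $Q_{\mathbf j}$ has an orthonormal basis of $\asymp2^{|\mathbf j|}$ tensor products [22], which we call the basis functions of level $\mathbf j$. Each is bounded by $C2^{|\mathbf j|/2}$ and is supported on a rectangle with sides $\min(1,2^{1-j_i})$. At most $\rho^d$ of them are nonzero at any point. Thus $\|Q_{\mathbf j}\|_{\infty\to\infty}\le C$ and $Q_{\mathbf j}(x,x)\le C2^{|\mathbf j|}$.

**Lemma 7.** *For $p\in\mathcal P$ on the unit cube and $J\ge1$:*

*(a) $\Pi_J(x,x)\le Cm_J$;*

*(b) $\|Q_{\mathbf j}\ln p\|_\infty\le C2^{-\alpha w(\mathbf j)}$;*

*(c) $\|(I-\Pi_J)\ln p\|_2^2\le C2^{-2\alpha J}J^\kappa$;*

*(d) $\|Q_{\mathbf j}p\|_\infty\le C2^{-\alpha|\mathbf j|}$.*

*Proof.* (a) In the mixed case, $\sum_{|\mathbf j|\le J}2^{|\mathbf j|}\le C2^JJ^{d-1}$. In the factor case, an index with support $A\neq\emptyset$ and $w(\mathbf j)\le J$ has all $j_i\le J/|A|$. The sum of $2^{|\mathbf j|}$ over these indices is at most $2^{|A|}2^J$.

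(b) Whitney's theorem [23] states that a continuous function on an interval is uniformly within $C\sup_t\|D_t^\rho f\|_\infty$ of a polynomial of degree less than $\rho$, with differences taken inside the interval. For $j\ge1$, $Q_j$ acts separately on the dyadic intervals of length $2^{1-j}$ and annihilates such polynomials. Hence

$$
\|Q_jf\|_\infty\le C\sup_{0<t\le2^{1-j}}\|D^\rho_tf\|_\infty .
$$

In the mixed case, apply this in each coordinate with $j_i\ge1$, using that operators in different coordinates commute. In the factor case, $Q_{\mathbf j}f_A=0$ unless the support of $\mathbf j$ lies in $A$. If it does, apply the inequality and (9) in a coordinate where $j_i$ is largest. This gives the bound $C2^{-\alpha|A|\max_ij_i}\le C2^{-\alpha w(\mathbf j)}$.

(c) In the mixed case, sum the squares of the bounds in (b). In the factor case, approximate $f_A$ by its Taylor polynomials on dyadic cubes in $x_A$ of side $2^{-\lfloor J/|A|\rfloor}$. The approximation lies in the range of $\Pi_J$ and has uniform error at most $C2^{-\alpha J}$.

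(d) We use the known algebra property of mixed smoothness, in a form that we prove directly. Call $u$ a *$\mathbf j$-atom of size $a$* if, on each dyadic cell with sides $2^{-j_i}$, it has continuous derivatives satisfying

$$
|\partial^\nu u|\le a2^{\nu\cdot\mathbf j},\qquad \nu\in\{0,\dots,\rho\}^d .
$$

Let $[f]$ be the infimum of the numbers $a$ for which $f=\sum_{\mathbf j}u_{\mathbf j}$, with $u_{\mathbf j}$ a $\mathbf j$-atom of size $a2^{-\alpha|\mathbf j|}$. This functional is homogeneous and countably subadditive, and $\|f\|_\infty\le C[f]$.

By the Leibniz rule, the product of a $\mathbf k$-atom of size $a$ and an $\mathbf l$-atom of size $b$ is a $(\mathbf k\vee\mathbf l)$-atom of size $2^{\rho d}ab$. Here $\vee$ is the coordinatewise maximum. Also

$$
\sum_{\mathbf k\vee\mathbf l=\mathbf j}2^{-\alpha(|\mathbf k|+|\mathbf l|)}\le\Big(\frac2{1-2^{-\alpha}}\Big)^d2^{-\alpha|\mathbf j|}.
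$$

Consequently,

$$
[f_1f_2]\le C[f_1][f_2]. \tag{10}
$$

By equivalence of norms on polynomials, $Q_{\mathbf j}\ln p$ is a $\mathbf j$-atom of size $C\|Q_{\mathbf j}\ln p\|_\infty$. Since $w(\mathbf j)\ge|\mathbf j|$, part (b) gives $[\ln p]\le C$. The exponential series and (10) then give $[p]\le C$.

Now let $u$ be a $\mathbf k$-atom of size $a$. If $j_i>k_i$, Taylor's formula expresses $Q_{j_i}u$ as an integral of $\partial_i^\rho u$, within one cell, against a measure of total variation at most $C2^{-\rho j_i}$. Applying this in every such coordinate gives $\|Q_{\mathbf j}u\|_\infty\le Ca\prod_i2^{-\rho(j_i-k_i)_+}$. Since $\rho>\alpha$,

$$
\|Q_{\mathbf j}p\|_\infty\le C\prod_i\sum_{k\ge0}2^{-\alpha k-\rho(j_i-k)_+}\le C2^{-\alpha|\mathbf j|}.\qquad∎
$$

## Appendix B. Proof of Bias Results

In Appendices B, C and E, $p^\circ$ is the true density and $p$ is the conditional density of Lemma 6. We write $a\preceq b$ for $a\le C(\ln N)^Cb$. Put

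$$
\Delta=p-q,\qquad \varepsilon=N^{-\alpha/(2\alpha+1)}\asymp2^{-\alpha j_0}\asymp\sqrt{2^{j_0}/N}.
$$

The exponents $\frac{4\alpha}{2\alpha+1}$, $\frac{4\alpha+1}{4\alpha+2}$ and $1$ all exceed $\frac{4\alpha}{4\alpha+1}$. Therefore

$$
\varepsilon^4+\varepsilon N^{-1/2}+N^{-1}\le CN^{-c}r_N, \tag{11}
$$

and powers of $\ln N$ on the left can be absorbed by decreasing $c$.

**The pilot.** Let $\Omega$ be the event that $|\int\phi\,d\mathbb P_0-\int\phi p|\le(\ln N)^2/\sqrt N$ for all basis functions $\phi$ with $|\mathbf j|\le j_0$. There are at most $N$ such functions. Each has variance at most $C$ and is bounded by $CN^{1/(4\alpha+2)}$. Bernstein's inequality gives

$$
\Pr(\Omega^c)\le2Ne^{-c(\ln N)^3}\le N^{-10}.
$$

On $\Omega$, $\|\tilde p-S_{j_0}p\|_\infty\preceq\varepsilon$. Lemma 7(d) then gives $\|\tilde p-p\|_\infty\preceq\varepsilon$, so $\tilde p$ is bounded away from zero. We also have $\|\Pi_{j_0}\|_{\infty\to\infty}\preceq1$, and Lemma 7(b) gives $\|(I-\Pi_{j_0})\ln p\|_\infty\preceq\varepsilon$. Thus $\|\Pi_{j_0}\ln\tilde p-\ln p\|_\infty\preceq\varepsilon$. Exponentiating and normalizing yields

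$$
\|\Delta\|_\infty\preceq\varepsilon,\qquad \Pi_J\ln q=\ln q\quad\text{for }J\ge j_0. \tag{12}
$$

Let $\mathbb E_0$ and $\mathbb V_0$ denote expectation and variance given the extreme points, their indices, and the pilot block. Unless stated otherwise, we work on $\Omega$. There the marginals of $p$ and $q$ lie in a fixed compact subset of $(0,\infty)$. Hence $\Lambda$ is bounded on $L^1$, $L^2$ and $L^\infty$, and

$$
G(p)=G(q)+T_1[\Delta]+T_2[\Delta,\Delta]+T_3[\Delta,\Delta,\Delta]+O(\|\Delta\|_\infty^4). \tag{13}
$$

**The linear and quadratic terms.** We have $\mathbb E_0\hat T_1=T_1[\Delta]$ and $\mathbb E_0\hat T_2=\langle\Delta,K\Delta\rangle$. By (4),

$$
\big|\mathbb E_0\hat T_2-T_2[\Delta,\Delta]\big|\le C\|(I-P)\Delta\|_2^2 .
$$

Now $(I-P)\Delta=q(I-\Pi_J)(p/q-1)$, and

$$
p/q-1=\ln p-\ln q+O(\|\Delta\|_\infty^2)
$$

uniformly on the cube. By (12), $I-\Pi_J$ annihilates $\ln q$. Therefore

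$$
\big|\mathbb E_0\hat T_2-T_2[\Delta,\Delta]\big|\le C\big(\|(I-\Pi_J)\ln p\|_2^2+\|\Delta\|_\infty^4\big). \tag{14}
$$

**The cubic term.** Let $u_j=\mathbb E_0U^i_j$. By Lemma 7(d) and (12), uniformly in $j\ge j_0$,

$$
\|u_j\|_\infty\preceq j^d2^{-\alpha j},\qquad \sum_{j\ge j_0}u_j=\Delta . \tag{15}
$$

The three blocks are independent and $T_3$ is trilinear. So $\mathbb E_0\hat T_3$ is the sum of $T_3[u_{j_1},u_{j_2},u_{j_3}]$ over $j_1+j_2+j_3\le L$. Bounding the omitted terms by (15) gives

$$
\big|\mathbb E_0\hat T_3-T_3[\Delta,\Delta,\Delta]\big|\preceq\sum_{l>L}l^{3d+2}2^{-\alpha l}\preceq N^{-2\alpha\mu-\alpha/4}\le N^{-\alpha/4}r_N .
$$

Let $\beta=\mathbb E_0\tilde G_J-G(p)$. Combining the last display with (11)–(14) yields

$$
|\beta|\le C\big(\|(I-\Pi_J)\ln p\|_2^2+N^{-c}r_N\big). \tag{16}
$$

By Lemma 7(c), this is the conditional form of Theorem 1. We remove the conditioning and the truncation at the end of Appendix C.

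## Appendix C. Proof of Variance Results

Write $m=m_J$.

**The kernel.** Since $\Pi_J$ is an orthogonal projection, Lemma 7(a) bounds its $L^1\to L^2$ and $L^2\to L^\infty$ norms by $C\sqrt m$, and its $L^1\to L^\infty$ norm by $Cm$. The same bounds hold for $P$ and $P^*$, which are also bounded on $L^2$. The last expression in (4) and the boundedness of $\Lambda$ on all three spaces give

$$
\|K\|_{2\to2}\le C,\qquad \sup_x\int K(x,y)^2dy\le Cm,\qquad \sup_{x,y}|K(x,y)|\le Cm. \tag{17}
$$

**The linear and quadratic terms.** Put $h=K^p$, $a_n=2/(n(n-1))$ and $v=\mathbb E_0h(\mathbf X_1,\mathbf X_2)^2$. The kernel $h$ has mean zero in each argument, and $v\le Cm$. Define

$$
W=\frac1n\sum_i\psi_p(\mathbf X_i)+a_n\sum_{l<i}h(\mathbf X_l,\mathbf X_i),\qquad
\tau^2=\mathbb E_0W^2=\frac{\sigma^2(p)}n+a_nv .
$$

The difference $K^q(x,y)-h(x,y)$ equals $K\Delta(x)+K\Delta(y)$ plus a constant. Hence $\hat T_1+\hat T_2-\mathbb E_0(\hat T_1+\hat T_2)-W$ is the centered sample mean of $\psi_q-\psi_p+2K\Delta$. We have $\|\psi_q-\psi_p\|_\infty\le C\|\Delta\|_\infty$ and $\|K\Delta\|_2\le C\|\Delta\|_2$. The variance of this sample mean is therefore $\preceq\varepsilon^2/N$.

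**The cubic term.** The statistic $\hat T_3$ is a sum of $O((\ln N)^3)$ terms of the form

$$
Y=\int f\,V_1V_2V_3,\qquad V_i=M_{A_i}U^i_{j_i},
$$

where $f$ is fixed under $\mathbb E_0$ and $\|f\|_\infty\le C$. Relabel so that $j_1\ge j_2\ge j_3$. Put $\bar V_i=\mathbb E_0V_i$, $\xi_i=V_i-\bar V_i$ and $b_i=2^{j_i}/N$. We need two estimates.

First, for $\varphi\in L^2$, the variable $\langle\varphi,\xi_i\rangle$ is a centered sample mean of $S_{j_i}M_{A_i}\varphi$. Thus

$$
\mathbb E_0\langle\varphi,\xi_i\rangle^2\le C\|\varphi\|_2^2/n_0. \tag{18}
$$

Second, $\mathbb V_0U^i_j(x)\le CS_j(x,x)/n_0\preceq2^j/N$ for $j\le L$. Together with (15) and Jensen's inequality for $M_A$, this gives

$$
\|\bar V_i\|_\infty^2\preceq\varepsilon^2\le Cb_3\le Cb_2,\qquad \sup_x\mathbb E_0V_i(x)^2\preceq b_i. \tag{19}
$$

Now decompose

$$
Y-\mathbb E_0Y=\int f\,\xi_1V_2V_3+\int f\,\bar V_1\xi_2V_3+\int f\,\bar V_1\bar V_2\xi_3 .
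$$

In the term containing $\xi_i$, condition on the other two blocks and apply (18). Then use independence and (19). Each term has second moment $\preceq b_2b_3/N$. Since $j_2+j_3\le2L/3$, $\mu<2$ and $N^{\mu-2}\le r_N^2$,

$$
\mathbb V_0\hat T_3\preceq N^{-3}2^{2L/3}=N^{\mu-2}N^{\mu/3-5/6}\le N^{-1/6}r_N^2 .
$$

**Proof of Theorem 2.** The preceding bounds, Lemma 6 and (11) show that, on $\Omega$,

$$
\tilde G_J-G(p^\circ)=W+\beta+R,\qquad \mathbb E[R^21_\Omega]\le CN^{-2c}r_N^2. \tag{20}
$$

Here $\mathbb E_0(W+\beta)^2=\tau^2+\beta^2$. We apply $(x+y)^2\le(1+N^{-c})x^2+(1+N^c)y^2$, together with $n/N\to1$ and $\mathbb E\sigma^2(p)\le\sigma^2(p^\circ)+C/N$. This gives

$$
\mathbb E\big[(\tilde G_J-G(p^\circ))^21_\Omega\big]\le(1+o(1))\frac{\sigma^2(p^\circ)}N+C\Big(\frac m{N^2}+\mathbb E\|(I-\Pi_J)\ln p\|_2^4+N^{-c}r_N^2\Big). \tag{21}
$$

Truncation cannot increase the error, and after truncation $\Omega^c$ contributes at most $4N^{-8}$. So the right side of (21) also bounds the MSE of $\hat G_J$. For $J\ge J_*$, Lemma 7(c) and (3) bound the last two terms by $Cm/N^2$.

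It remains to compare $\sigma^2$ and $G$. For any density in $\mathcal P$, the ratio $u=p'/p$ lies in a fixed compact subset of $(0,\infty)$. The derivative of $F$ in $z_{[d]}$ is $g(u)-ug'(u)$, and every other first derivative is a bounded multiple of $g'(u)$. All are $O(|u-1|)$, so $\sigma^2(p)\le C\|u-1\|_2^2$. If $g''>0$, then $g(u)\ge c(u-1)^2$ on this compact set, and hence $\sigma^2(p)\le CG(p)$. ∎

**Proof of Theorem 1.** By (21),

$$
\mathbb E\big[|\hat G_J-\tilde G_J|1_\Omega\big]\le N^{-1}\mathbb E[\tilde G_J^21_\Omega]\le C/N .
$$

Lemma 6 and the bound on $\Pr(\Omega^c)$ then give $\mathbb E\hat G_J-G(p^\circ)=\mathbb E[\beta1_\Omega]+O(1/N)$. Apply (16), Lemma 7(c) and (11). ∎

Finally, consider the estimator with $\alpha=1/4$, $\rho=d$ and $2^J\asymp N/\ln N$. Suppose $p^\circ\in\mathcal P_{\rm fac}(\alpha',H)$ with $\alpha'>1/4$. The classes are nested up to a change of $H$, so (21) applies and we may assume $\alpha'\le1$. Lemma 7(c), applied with $\alpha'$, gives $\|(I-\Pi_J)\ln p\|_2^4\le C2^{-4\alpha'J}=o(1/N)$. The other two terms in the last parentheses of (21) are also $o(1/N)$. This proves the claim made after Theorem 3.

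## Appendix D. Proof of Lower Bounds

We use Le Cam's bound in the following form. Suppose that the values of $G$ on the supports of two priors are separated by $2\eta$, and that the two induced laws of the sample have total variation distance at most $1/2$. Then every estimator has worst-case MSE at least $\eta^2/4$.

Take a compactly supported $C^\rho$ wavelet with integral zero whose dyadic dilates and translates are orthonormal [24]. At every level $j$ above a fixed constant, $\asymp2^j$ of these functions are supported in $[0,1]$, and their supports have bounded overlap. We use only these functions.

Put $J=J_*$, and choose orthonormal tensor products $\varphi_1,\dots,\varphi_{m'}$ as follows.

- In the factor case, fix a set $A$ contained in no family; $A=[d]$ always qualifies. Take all products over the coordinates in $A$ at the common level $j=\lfloor J/|A|\rfloor$.
- In the mixed case, let $A=[d]$. Take all products whose levels sum to $J$.

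In both cases $m'\asymp m_J$. For small $b>0$ and $\omega\in\{-1,1\}^{m'}$, define

$$
\theta^2=b\,2^{-(2\alpha+1)J},\qquad u_\omega=\theta\sum_l\omega_l\varphi_l,\qquad p_\omega=1+u_\omega .
$$

**Membership in the model.** In the factor case put $s=\alpha|A|$. Then $\|\partial^\nu u_\omega\|_\infty\le C\sqrt b\,2^{-j(s-|\nu|)}$ for $|\nu|\le\lceil s\rceil$, which implies $u_\omega\in\Sigma(s,C\sqrt b)$. The Hölder norm is submultiplicative up to a constant. For small $b$, the logarithmic series therefore gives $\ln p_\omega\in\Sigma(s,H)$.

In the mixed case, define $[\cdot]_*$ like $[\cdot]$, but require the derivatives of the atoms to be continuous on the whole cube. The proof of (10) applies unchanged. Grouping the wavelets by level gives $[u_\omega]_*\le C\sqrt b$, so $[\ln p_\omega]_*\le C\sqrt b$ for small $b$. For a smooth $\mathbf j$-atom of size $a$, the mixed difference over $B$ is at most $Ca\prod_{i\in B}\min(1,2^{j_i}t_i)^\rho$. Since

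$$
\sum_{j\ge0}2^{-\alpha j}\min(1,2^jt)^\rho\le Ct^\alpha,
$$

we obtain $\ln p_\omega\in\Sigma_{\rm mix}(\alpha,H)$ for small $b$. In both cases we may also assume $\|u_\omega\|_\infty\le1/2$.

**Separation.** Every family omits a coordinate of $A$, and $u_\omega$ integrates to zero in that coordinate. Hence $p'_\omega=1$. Let $\tilde g(z)=zg(1/z)$, so that $\tilde g(1)=\tilde g'(1)=0$ and $\tilde g''>0$. By (3),

$$
G(p_\omega)=\int\tilde g(1+u_\omega)\asymp\|u_\omega\|_2^2=\theta^2m'\asymp b\,r_N, \tag{22}
$$

whereas $G=0$ at the uniform density.

**Indistinguishability.** Let $\omega,\omega'$ be independent and uniform. The chi-squared divergence between the mixture of the laws $p_\omega^{\otimes N}$ and the uniform law satisfies

$$
1+\chi^2=\mathbb E\Big(1+\theta^2\sum_l\omega_l\omega_l'\Big)^N\le\cosh(N\theta^2)^{m'}\le e^{N^2\theta^4m'/2}\le e^{Cb^2}. \tag{23}
$$

The first inequality uses that the base equals $\int p_\omega p_{\omega'}\ge0$.

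If $0<t_N=o(r_N)$, take $b=C_1t_N/r_N$ with $C_1$ large. Then $G(p_\omega)\ge t_N$ and $\chi^2\to0$. This proves Corollary 5(c).

Next take $b=b_1\min(1,t/r_N)$ with $b_1$ a small constant. Then $G(p_\omega)\le t$. By (22), (23) and Le Cam's bound, the left side of (7) is at least $c\min(t,r_N)^2$. This proves (7) for $t\le r_N$.

**The parametric term.** Suppose $r_N<t\le1$, so that $t\ge1/N$. Fix one tensor wavelet $\varphi$ in the coordinates $A$, not depending on $N$. For small $\theta>0$, the density $1+\theta\varphi$ belongs to the model, and

$$
\frac d{d\theta}G(1+\theta\varphi)=\int\varphi\,\tilde g'(1+\theta\varphi)\asymp\theta .
$$

Take $\theta_0=b\sqrt t$ and $\theta_1=\theta_0+b/\sqrt N$ with $b$ a small constant. Both densities have $G\le t$, and their values of $G$ differ by at least $cb^2\sqrt{t/N}$. The Kullback–Leibler divergence between the two sample laws is at most $2N(\theta_1-\theta_0)^2=2b^2$. Pinsker's inequality and Le Cam's bound give MSE at least $ct/N$. Together with the bound $cr_N^2$, this proves (7). Taking $t=1$ gives the lower bound in (6). ∎

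## Appendix E. Proof of the Central Limit Theorem

We keep the notation of Appendix C, and we work conditionally as before, on $\Omega$.

**The quadratic variance is of order $m$.** Consider the basis functions $\phi$ whose levels satisfy $w(\mathbf j)\le J$ and $\min_ij_i\ge J/(2d)$. There are at least $cm$ of them. To see this, take all $j_i=\lfloor J/d\rfloor$ in the factor case, and take the $\asymp J^{d-1}$ admissible indices with $|\mathbf j|=J$ in the mixed case.

For such a $\phi$, let $e=q\phi$. Since $Pe=e$, (4) gives $\langle e,Ke\rangle=\langle e,\Lambda e\rangle$. If $A\ne[d]$, the Cauchy–Schwarz inequality in a coordinate outside $A$ gives $\|M_Ae\|_2\le C2^{-J/(4d)}$. Because no family equals $[d]$,

$$
F_{[d][d]}=\frac{(q')^2}{q^3}\,g''(q'/q)\ge c,
$$

where $q'$ is formed from $q$ as in (1). Therefore $\langle e,Ke\rangle\ge c-C2^{-J/(4d)}\ge c/2$. Bessel's inequality for the orthonormal functions $\phi\otimes\phi$ now gives

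$$
\iint K(x,y)^2q(x)^2q(y)^2\,dx\,dy\ge cm .
$$

By (17),

$$
\iint K(x,y)^2p(x)p(y)\,dx\,dy-v=2\int(Kp)^2p-\langle p,Kp\rangle^2=O(1). \tag{24}
$$

Thus $v\asymp m$. Writing $\sigma=\sigma(p)$, we obtain

$$
\tau\ge c\sqrt m/N\ge cr_N,\qquad \tau^4\ge c\max\{\sigma^2m/n^3,\ m^2/n^4\}. \tag{25}
$$

**Normal approximation of $W$.** We follow the martingale approach of [16], with the following bound.

**Lemma 8 (Heyde and Brown [25]).** *Let $Z_1,\dots,Z_n$ be martingale differences with finite fourth moments. Let $V$ be the sum of their conditional variances, and let $\tau^2=\mathbb EV>0$. For a universal constant $C$,*

$$
\sup_z\Big|\Pr\Big(\sum_iZ_i\le z\tau\Big)-\Phi(z)\Big|\le C\Big(\frac{\sum_i\mathbb EZ_i^4+\mathbb V[V]}{\tau^4}\Big)^{1/5}.
$$

Take $Z_i=\psi_p(\mathbf X_i)/n+a_n\sum_{l<i}h(\mathbf X_l,\mathbf X_i)$, so that $W=\sum_iZ_i$. Define

$$
\zeta(x)=\int h(x,z)\psi_p(z)p(z)\,dz,\qquad\Gamma(x,y)=\int h(x,z)h(y,z)p(z)\,dz .
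$$

By (17), $|h|\le Cm$ and $\Gamma(x,x)\le Cm$, and the operator with kernel $h$ on $L^2(p)$ has norm at most $C$. Its squared Hilbert–Schmidt norm is $v\le Cm$, and its square has kernel $\Gamma$. Since $\psi_p$ is bounded, it follows that

$$
\mathbb E_0\psi_p^4+\mathbb E_0\zeta^2\le C\sigma^2,\qquad \mathbb E_0h^4\le Cm^3,\qquad \mathbb E_0\Gamma(\mathbf X_1,\mathbf X_2)^2\le Cm .
$$

Given $\mathbf X_i$, the sum in $Z_i$ has independent centered terms. Hence

$$
\sum_i\mathbb E_0Z_i^4\le C\big(\sigma^2n^{-3}+m^3n^{-6}+m^2n^{-5}\big).
$$

The sum of conditional variances is

$$
V=\frac{\sigma^2}n+\frac{2a_n}n\sum_l(n-l)\zeta(\mathbf X_l)+a_n^2\sum_{l,l'}\big(n-\max(l,l')\big)\Gamma(\mathbf X_l,\mathbf X_{l'}).
$$

The kernel $\Gamma$ has mean zero in each argument, so the terms with $l<l'$ are uncorrelated. Treating the single sum, the diagonal and the off-diagonal separately gives

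$$
\mathbb V_0[V]\le C\big(\sigma^2n^{-3}+m^2n^{-5}+mn^{-4}\big).
$$

By (25) and Lemma 8, the conditional distribution function of $W/\tau$ differs from $\Phi$ by at most

$$
C\big(m^{-1}+n^{-1}+mn^{-2}\big)^{1/5}\le CN^{-c}. \tag{26}
$$

The last step uses $cN^\mu\le m\preceq N^{1+\mu/2}$ and $0<\mu<2$.

**Studentization.** Let $\hat v=\iint K(x,y)^2q(x)q(y)\,dx\,dy$. By (12) and (24), $|\hat v/v-1|\preceq\varepsilon+1/m$. Also $|\sigma(q)-\sigma(p)|\le C\|\Delta\|_\infty\preceq\varepsilon$. The triangle inequality in $\mathbb R^2$, (11) and (25) give

$$
|\hat\tau-\tau|\le\frac{|\sigma(q)-\sigma(p)|}{\sqrt n}+\sqrt{a_n}\,\big|\sqrt{\hat v}-\sqrt v\big|\le CN^{-c}\tau. \tag{27}
$$

**Centering.** Since $J\asymp J_*$, the bounds (16), (3), (25) and Lemma 7(c) imply

$$
|\beta|/\tau\le C\big(2^{-(J-J_*)/2}+N^{-c}\big).
$$

By (20), (25) and Markov's inequality, $\Pr(\Omega\cap\{|R|>N^{-c/2}\tau\})\le CN^{-c}$. By (21), truncation changes the estimator with probability $O(N^{-2})$.

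For $|y|\le1/2$, we have $\sup_z|\Phi((1+y)z+x)-\Phi(z)|\le C(|x|+|y|)$. We combine this inequality with (20), (26) and (27), and then average over the conditioning. This gives the normal approximation in Theorem 4.

Finally, (25) and (27) give $0<\hat\tau\le C(\sigma(p)/\sqrt N+\sqrt m/N)$ on $\Omega$. Lemma 6 and Theorem 2 give $\sigma^2(p)\le CG(p^\circ)+C\vartheta$. Since $\sqrt{\vartheta/N}=O_P(1/N)=o_P(r_N)$ uniformly over $\mathcal P$, and $\sqrt m/N\le C2^{(J-J_*)/2}r_N$, the bound (8) follows. ∎
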